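\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\p}{\partial}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\rot}{\operatorname{\mathbf{rot}}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
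\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Failure of Unique Continuation at One Time for 2-D Navier--Stokes Equations with a Smooth Steady Force}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a time-independent force for which two different points of the global attractor of the 2-D Navier--Stokes equations coincide on a small disc. The force has compact support and belongs to every Gevrey class of order greater than one. The construction works in any bounded, simply connected $C^3$ domain, with the zero-vorticity slip condition or the no-slip condition, and on the torus. Hence the one-time unique continuation estimate known for the Stokes equations does not extend, even qualitatively, to the Navier--Stokes equations with smooth forces. We deduce that the parametrization of the attractor by almost every sufficiently large set of nodes, known for analytic forces, can fail for smooth ones, and that the Lebeau--Robbiano spectral inequality can fail for Oseen operators with smooth coefficients.
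\end{abstract}

\noindent{\bf Keywords.} Navier--Stokes equations, unique continuation, global attractor, nodal values, spectral inequality\\

\noindent{\bf AMS Subject Classifications.} 35Q30, 35B60, 35B41, 93B07

\section{Introduction and Main Results}

Let $\Omega\subset\R^2$ be a bounded, simply connected domain of class $C^3$, with outer unit normal $\mathbf n$. We study the Navier--Stokes equations driven by a force $\mathbf f=\mathbf f(x)$ that does not depend on time:
\begin{equation}\label{NS}
\begin{cases}
\bu_t-\Delta\bu+\bu\cdot\nabla\bu+\nabla p=\mathbf f&\text{in }\Omega,\\
\nabla\cdot\bu=0&\text{in }\Omega,\\
\rot\bu=0,\quad \bu\cdot\mathbf n=0&\text{on }\p\Omega.
\end{cases}
\end{equation}
We treat two variants at the same time. In the \emph{no-slip case} the boundary condition is $\bu=0$. In the \emph{periodic case} $\Omega$ is a square and $\bu$ is periodic with zero mean.

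For the Stokes equations with the boundary condition in \eqref{NS}, Liu and Zhang \cite{LZ} proved that, for every nonempty open $\omega\subset\Omega$, there are $N>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{LZ}
\|\bu(t_2)\|_{L^2(\Omega)}\leq\Big(Ne^{\frac N{t_2-t_1}}\|\bu(t_2)\|_{L^2(\omega)}\Big)^{\theta}\|\bu(t_1)\|_{L^2(\Omega)}^{1-\theta},\qquad t_1<t_2 .
\end{equation}
The no-slip analogue was derived in \cite{CSZ} from the spectral inequality of \cite{CL}. For heat equations, inequalities of this type survive the addition of a bounded potential \cite{PW1,PW2,PWZ}; see also \cite{EFV}. They therefore apply to the difference of two bounded solutions of a semilinear heat equation, whatever their common source term is. The work \cite{LZ} was motivated by the corresponding problem for fluids, whose weakest form is the following question.
\begin{quote}
If two solutions of \eqref{NS} agree on an open set at one time, must they agree on $\Omega$ at that time?
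\end{quote}
For regular solutions that agree on an open set during a time interval, the answer is given by the uniqueness theorem of Fabre and Lebeau \cite{FL}.

The same question arises in the theory of attractors. Foias and Temam \cite{FT} asked whether the points of the global attractor are determined by their values at finitely many nodes. For real analytic forces the solutions are analytic in space, so the question above has a positive answer, and almost every choice of sufficiently many nodes works \cite{FR,FKR}. Kukavica and Robinson \cite{KR} showed that analyticity can be replaced by the hypothesis that differences of distinct points of the attractor vanish to finite order. For Gevrey forces of order close to one, Ignatova and Kukavica \cite{IK} studied strong unique continuation for differences of solutions by means of elliptic and parabolic Carleman inequalities. We know of no earlier answer to the question for general smooth forces.

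We show that the answer is negative, even on the attractor. Some notation is needed for the statement. We write $\curl\psi=(\p_2\psi,-\p_1\psi)$ and $\rot\bu=\p_1u_2-\p_2u_1$. For an open set $O$, the class $G_c(O)$ consists of the functions or vector fields $g\in C_c^\infty(O)$ such that, for \emph{every} $\sigma>1$, there is $C_\sigma$ with
\[
\|\p^\alpha g\|_{L^\infty}\leq C_\sigma^{|\alpha|+1}(|\alpha|!)^\sigma\qquad\text{for all }\alpha .
\]
The global attractor $\mathcal A_{\mathbf f}$ is the set of values of those solutions of \eqref{NS} that are defined and bounded in $L^2(\Omega)$ for all $t\in\R$ (see \cite{Te}).

\begin{theorem}\label{main}
Consider \eqref{NS}, or its no-slip or periodic variant. Let $O\subset\Omega$ be open and let $x_0\in O$. Then there is a disc $\omega\subset O$ centered at $x_0$ with the following properties.

\noindent$(i)$ There are a force $\mathbf f\in G_c(O)$, a stationary solution $\bv\in G_c(O)$, and a solution $\bu$ with the same force, defined and bounded in $L^2(\Omega)$ for all $t\in\R$, such that
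\[
\bu(\cdot,0)=\bv\ \text{ in }\omega,\qquad \bu(\cdot,0)\not\equiv\bv\ \text{ in }\Omega .
\]
Thus $\bu(\cdot,0)$ and $\bv$ are distinct points of $\mathcal A_{\mathbf f}$ that coincide on $\omega$. Moreover, $\bu(t)\to\bv$ exponentially in $H^1(\Omega)$ as $t\to-\infty$, and $\bu_t(\cdot,0)$ vanishes nowhere in $\omega$.

\noindent$(ii)$ There is a divergence-free $\tilde\bv\in G_c(O)$ such that the linearized equations
\[
\bw_t-\Delta\bw+\tilde\bv\cdot\nabla\bw+\bw\cdot\nabla\tilde\bv+\nabla p=0,\qquad\nabla\cdot\bw=0,
\]
with the same boundary condition, have a solution for $t\leq0$ that decays exponentially in $H^1(\Omega)$ as $t\to-\infty$ and satisfies $\bw(\cdot,0)=0$ in $\omega$ and $\bw(\cdot,0)\not\equiv0$.
\end{theorem}

The proof has three steps. $(a)$ We combine unstable modes of three vortices into a solution of the linearized equations which, on a distant disc, is close to a uniform flow $\bc(t)$ with $\bc(0)=0$ and $\bc'(0)\neq0$. Such a flow is driven by the pressure alone and has no counterpart for heat equations. $(b)$ We show that adding $\Delta^2\Phi$ to the stream function of the steady state changes the stream function of the perturbation at time $0$ by $\bb\cdot\nabla\Phi$. Here $\bb\approx\bc'(0)$, and the errors are of order zero in $\Phi$ or quadratically small. $(c)$ We invert this transport operator and run a Newton iteration on shrinking discs, which makes the approximate coincidence exact.

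We add some comments on the scope of the theorem and on the tools.
\begin{itemize}
\item The regularity of $\mathbf f$ is optimal on the Gevrey scale, because order one means analyticity. The disc $\omega$ is small and is produced by the construction; we do not treat an arbitrary prescribed $\omega$.
\item Since $\bu_t(x_0,0)\neq0$, the difference $\bu-\bv$ vanishes only to first order as a function of $(x,t)$. The example is therefore consistent with unique continuation in space-time. It does show that, for non-analytic Gevrey forces, no result of the type considered in \cite{IK} can bound the spatial order of vanishing on a single time slice. This includes the three-dimensional torus, where our periodic example is a flow independent of $x_3$.
\item Flows driven by the pressure alone go back to Serrin \cite{Se}. The use of an unstable vortex sustained by a force is due to Vishik \cite{Vi} and to Albritton, Bru\'e and Colombo \cite{ABC}, who also placed such a vortex in a bounded domain \cite{ABC2}. Persistence of unstable eigenvalues under small viscosity is a known principle \cite{SF}. Our weighted norms adapt a device of Kato \cite{Ka}, and the iteration is of Kolmogorov--Moser type \cite{Mo}.
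\end{itemize}

Section 2 introduces the function spaces. Theorem~\ref{main} is proved in Section 3, and its consequences are drawn in Section 4. Two technical lemmas are proved in the Appendix.

\section{Some Preliminaries}

We take $x_0=0$ and write $B_r$ for the open disc of radius $r$ centered at $0$. Functions may be complex valued, and duality pairings are bilinear. The construction takes place in $D=R\Omega$, with $R\geq1$ large, and is rescaled at the end.

Let $V$ be the space of divergence-free fields in $H^1(D)$ that are tangent to $\p D$. In the two variants, $V$ consists of those that vanish on $\p D$, or of those that are periodic with zero mean. It carries the $H^1(D)$ norm. In each case $V$ contains all compactly supported divergence-free $H^1$ fields, and
\begin{equation}\label{V}
\|\nabla\bu\|_{L^2}\leq C\|\rot\bu\|_{L^2},\qquad \|\bu\|_{L^4}^2\leq C\|\bu\|_{L^2}\|\nabla\bu\|_{L^2},\qquad\bu\in V .
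\end{equation}
For the slip case see \cite[Chapter I, Remark 3.5]{GR}. Both inequalities are scale invariant, so $C$ does not depend on $R$. Put $Q(\bu,\bv)=\bu\cdot\nabla\bv+\bv\cdot\nabla\bu$. We regard $Q(\bu,\bv)$ as an element of $V'$, and define $A:V\to V'$, by
\[
\langle Q(\bu,\bv),\bz\rangle=-\int_D(\bu\otimes\bv+\bv\otimes\bu):\nabla\bz\,dx,\qquad
\langle A\bu,\bz\rangle=\int_D\rot\bu\,\rot\bz\,dx .
\]
The weak form of \eqref{NS} in $D$ is $\bu_t+A\bu+\frac12Q(\bu,\bu)=\mathbf f$. For scalar functions we use the symmetric bracket
\[
[g,h]=\curl g\cdot\nabla\Delta h+\curl h\cdot\nabla\Delta g=-\rot Q(\curl g,\curl h).
\]

Let $\gamma>0$; its value is chosen in Proposition~\ref{model}. For a Hilbert space $Z$, set
\[
\cH(Z)=\{g:\ e^{-\gamma t}g\in H^3(\R;Z)\},\qquad \cH^*(Z)=\{g:\ e^{\gamma t}g\in H^{-3}(\R;Z)\}.
\]
Then $\cH^*(Z')$ is the dual of $\cH(Z)$. Fix a real $\vartheta\in C^\infty(\R)$ with $\vartheta=1$ on $(-\infty,1]$ and $\vartheta=0$ on $[2,\infty)$. Since $H^3(\R)$ is an algebra, \eqref{V} gives
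\begin{equation}\label{Q}
\|\vartheta Q(\bu,\bv)\|_{\cH(V')}\leq C\|\bu\|_{\cH(V)}\|\bv\|_{\cH(V)} .
\end{equation}

By the Fourier transform in $(t,x)$, the operator $\p_t-\Delta$ has a bounded inverse from $\cH(H^s(\R^2))$ to $\cH(H^{s+2}(\R^2))$. Let $P=(\p_t-\Delta)\Delta$. The usual argument with cutoffs in $x$, applied first to $\Delta g$ and then to $g$, gives interior regularity: for bounded open sets $O'\Subset O''$ and $s\in\R$,
\begin{equation}\label{int}
\|g\|_{\cH(H^{s+4}(O'))}\leq C\big(\|Pg\|_{\cH(H^s(O''))}+\|g\|_{\cH(L^2(O''))}\big)
\end{equation}
whenever the right side is finite. The same holds with $\cH^*$ and $(-\p_t-\Delta)\Delta$ in place of $\cH$ and $P$. On a disc or an annulus, $H^s$ always means the space of restrictions of elements of $H^s(\R^2)$.

We now define the norms used in the iteration. Let $S=B_3\setminus\overline{B_2}$. Fix $d\in C_c^\infty(B_2)$ with $d\geq0$ and
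\[
d(x)=e^{-x_1}\quad\text{on }B_1 .
\]
Put $\ell_0=1$, $\ell_k=\prod_{j=1}^k\log^2(j+2)$ and $\kappa_\alpha=\rho^{|\alpha|}/(\alpha!\,\ell_{|\alpha|})$, where $\rho>0$. For $g=g(x)$ and for $g=g(t,x)$ we set, respectively,
\[
|g|_{s,\rho}=\sum_\alpha\kappa_\alpha\|d^{|\alpha|}\p^\alpha g\|_{H^s(B_3)},\qquad
\|g\|_{s,\rho}=\sum_\alpha\kappa_\alpha\|d^{|\alpha|}\p^\alpha g\|_{\cH(H^s(B_3))}.
\]
Here $\p^\alpha$ acts in $x$ and $d^0=1$. We omit $\rho$ when it is fixed. We call $g$ \emph{smooth} if it lies in $H^s(B_3)$, respectively $\cH(H^s(B_3))$, for every $s$. A \emph{truncated} norm is the sum over $|\alpha|\leq J$ for some $J$. Truncated norms of smooth functions are finite.

\begin{lemma}\label{norms}
There are $\rho_*,c_*\in(0,1)$ and $C$ such that the following hold for $0<\rho\leq\rho_*$, integers $|s|\leq30$ and $0\leq l\leq30$, and smooth $g,h$.

\noindent$(a)$ If $l\geq\max\{2,|s|\}$, then $|gh|_s\leq C|g|_l|h|_s$ and $\|\vartheta gh\|_s\leq C\|g\|_l\|h\|_s$. In the second inequality one factor may be independent of $t$; it is then measured by $|\cdot|$. Also, $|\p_t^jg(0)|_s\leq C\|g\|_s$ for $j=0,1,2$.

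\noindent$(b)$ $|\nabla g|_{s-1}\leq C|g|_s$ and $\|\nabla g\|_{s-1}\leq C\|g\|_s$.

\noindent$(c)$ With $P_0=\Delta$ or $P_0=\p_t-\Delta$,
\[
|g|_{s+2}\leq C\big(|\Delta g|_s+\|g\|_{H^{s+2}(S)}\big),\qquad
\|g\|_{s+2}\leq C\big(\|P_0g\|_s+\|g\|_{\cH(H^{s+2}(S))}\big).
\]

\noindent$(d)$ If $g\in C_c^\infty(B_1)$ and $0<\rho'<\rho$, then $|g|_{l,\rho'}\leq C(\rho-\rho')^{-3l}|g|_{0,\rho}$.

\noindent$(e)$ For $0<r_1<r_2\leq1$ there is a real $\chi\in C_c^\infty(B_{r_2})$, equal to $1$ on $B_{r_1}$, such that
\[
|\chi g|_{0,\rho}\leq2\sum_\alpha\kappa_\alpha\|d^{|\alpha|}\p^\alpha g\|_{L^2(B_{r_2})}
\]
for all $g\in C^\infty(B_{r_2})$, provided that $\rho\leq c_*(r_2-r_1)$.

Statements $(a)$--$(c)$ also hold for truncated norms, with the same constants.
\end{lemma}

From now on $m=20$. Parts $(a)$ and $(b)$ give
\begin{equation}\label{br}
|[g,h]|_{s-3}\leq C|g|_m|h|_s,\qquad\|\vartheta[g,h]\|_{s-3}\leq C\|g\|_m\|h\|_s,\qquad-4\leq s\leq m,
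\end{equation}
with the same convention for a factor independent of $t$.

Let $X_{r,\rho}$ be the Banach space of smooth functions $g$ supported in $\overline{B_r}$, $r<1$, with $|g|_{0,\rho}<\infty$. Let $\be=(1,0)$. Because $d$ decreases in the direction $\be$, transport equations can be solved with no loss in $\rho$.

\begin{lemma}\label{transport}
There are $\delta_0>0$ and $C$ with the following property. Let $\rho\leq\rho_*$ and $r\leq1/10$, and let $\bb$ be a real, smooth, divergence-free field with $|\bb-\be|_{3,\rho}\leq\delta_0$. Then $\|\bb-\be\|_{L^\infty(B_3)}\leq1/2$, and there is a linear map $T:X_{r,\rho}\to C^\infty(B_r)$, preserving real functions, such that
\[
\bb\cdot\nabla Tg=g\ \text{ in }B_r,\qquad\sum_\alpha\kappa_\alpha\|d^{|\alpha|}\p^\alpha Tg\|_{L^2(B_r)}\leq Cr|g|_{0,\rho}.
\]
\end{lemma}

\section{Failure of Unique Continuation}

\subsection{An Almost Uniform Solution of the Linearized Equations}

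Let $\ba\in C_c^\infty(\R^2)$ be real and divergence free, and let $\nu\geq0$. We call $(\lambda,\by)$ an \emph{eigenpair} of $(\ba,\nu)$ if $\re\lambda>0$, the field $\by\in H^1(\R^2)$ is nonzero and divergence free, and $\zeta=\rot\by$ satisfies
\begin{equation}\label{eig}
\lambda\zeta-\nu\Delta\zeta+\ba\cdot\nabla\zeta+\by\cdot\nabla\rot\ba=0\quad\text{in }\R^2 .
\end{equation}
A \emph{vortex} is a real field of the form $\ba=\varpi(|x|)(-x_2,x_1)$. We use the following known result: \emph{there is a vortex $\ba\in C_c^\infty(\R^2)$ such that $(\ba,0)$ has an eigenpair.} See \cite[Proposition 2.2]{ABC}, which is based on \cite{Vi}, or \cite[Theorem 2.3]{CFMS}. In these references $\zeta\in L^2$ is a nonzero angular mode. It has compact support by \eqref{eig}, and zero mean, so its velocity belongs to $H^1(\R^2)$.

\begin{lemma}\label{three}
There are a real divergence-free $\ba_*\in G_c(\R^2)$, eigenpairs $(\lambda_j,\by_j)$ of $(\ba_*,1)$ with $\re\lambda_1<\re\lambda_2<\re\lambda_3$, integers $k_j$, nonzero vectors $\mathbf p_j\in\mathbb C^2$ and a unit vector $\xi$ such that
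\begin{equation}\label{far}
s^{k_j}\by_j(s\xi+\cdot)\to\mathbf p_j\quad\text{in }C^1(\overline{B_5})\text{ as }s\to\infty,\qquad j=1,2,3 .
\end{equation}
Moreover, $(\ba_*,1)$ has at most countably many eigenvalues.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to compact operators.} Let $U$ be a finite union of discs with disjoint closures that contains the support of $\ba$. Let $Y$ be the space of divergence-free fields in $L^2(U)$, and let $0\leq\nu\leq1$. For $\bw\in Y$ and $\re z>0$, let $\zeta\in L^2(\R^2)$ be the unique solution of
\[
(z-\nu\Delta+\ba\cdot\nabla)\zeta=-\bw\cdot\nabla\rot\ba .
\]
The energy identity gives $\re z\,\|\zeta\|_{L^2}^2+\nu\|\nabla\zeta\|_{L^2}^2\leq C\|\bw\|_{L^2}^2/\re z$, the gradient term being absent if $\nu=0$. In addition,
\[
z\zeta=\nabla\cdot\big(\nu\nabla\zeta-\zeta\ba-(\rot\ba)\bw\big).
\]
Hence $\by=\curl(-\Delta)^{-1}\zeta$ is bounded in $H^1(\R^2)$ by a multiple of $\|\bw\|_{L^2}$, uniformly in $\nu$ and locally uniformly in $z$. Put $M(z)\bw=\by|_U$. This is a holomorphic family of compact operators on $Y$, and $\|M(z)\|\to0$ as $z\to+\infty$. The eigenvalues of $(\ba,\nu)$ are exactly the points where $I-M(z)$ is not invertible. By the analytic Fredholm theorem they are isolated in $\{\re z>0\}$.

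Suppose that such families $M_n$ converge to $M$ in norm, locally uniformly in $z$, and that $I-M(\lambda)$ is not invertible. On a small circle around $\lambda$ the inverses $(I-M_n)^{-1}$ are uniformly bounded for large $n$. If, for infinitely many $n$, they existed in the whole disc, the maximum principle would bound them at $\lambda$, and $I-M(\lambda)$ would be invertible. So there are $\lambda_n\to\lambda$ and unit vectors $\bw_n=M_n(\lambda_n)\bw_n$. By compactness, a subsequence of $\bw_n$ converges to a unit vector in the kernel of $I-M(\lambda)$.

This applies when $\ba_n\to\ba$ in $C^2$, with supports in $U$, and $\nu_n\to0$. Indeed, let $z_n\to z$ and $\bw_n\rightharpoonup\bw$. The bounds above and uniqueness for the limit equation give $\zeta_n\rightharpoonup\zeta$ in $L^2$ and $\by_n\rightharpoonup\by$ in $H^1$. Thus $M_n(z_n)\bw_n\to M(z)\bw$ strongly. As $M(z)$ is compact, this implies locally uniform convergence in norm.

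\emph{Step 2: three vortices.} Convolve the unstable vortex with a narrow radial mollifier of class $G_c$; the rotational average of the mollifier in the proof of Lemma~\ref{norms}$(e)$ will do. By Step 1 we obtain a vortex $\ba_0\in G_c(\R^2)$ such that $(\ba_0,0)$ has an eigenvalue $\lambda$. Let
\[
\ba_1=\sum_{j=1}^3j\,\ba_0(\cdot-jL\be),
\]
and let $U$ consist of the three corresponding translates of a fixed disc. For $\nu=0$, the operator $M(z)$ is a $3\times3$ block matrix. Its diagonal blocks are the operators of $j\ba_0$, and the other blocks are $O(1/L)$ by the Biot--Savart formula. By Step 1 we can fix $L$ so large that $(\ba_1,0)$ has eigenvalues near $\lambda$, $2\lambda$ and $3\lambda$, with distinct real parts.

No eigenfunction $\by$ of $(\ba_1,0)$ vanishes identically outside $U$. Otherwise, in each of the three discs, $\by=\curl\psi$ with $\psi\in H^2(\R^2)$ supported in that disc. In polar coordinates about its center, \eqref{eig} says that the angular Fourier coefficients of $\psi$ satisfy
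\[
(\lambda'+in\varpi)\Big(\psi_n''+\frac{\psi_n'}r-\frac{n^2\psi_n}{r^2}\Big)=\frac{in}r\,(2\varpi+r\varpi')'\,\psi_n,
\]
where $\lambda'$ is the eigenvalue and $\varpi$ is the angular velocity of that vortex. The first factor never vanishes, and $\psi_n=0$ for large $r$. So all $\psi_n$ vanish and $\by=0$, a contradiction.

\emph{Step 3: viscosity.} By Step 1, along a sequence $\nu\to0$ there are three eigenpairs $(\lambda_j^\nu,\by_j^\nu)$ of $(\ba_1,\nu)$ that converge, weakly in $H^1$, to eigenpairs of $(\ba_1,0)$ with the three eigenvalues of Step 2. The fields
\[
\mathbf h_j=\by_j^\nu-(\nu/\lambda_j^\nu)\Delta\by_j^\nu
\]
have the same limits in the sense of distributions. We can therefore fix $\nu>0$ so that the real parts of the $\lambda_j^\nu$ are distinct and no $\mathbf h_j$ vanishes identically in the connected set $\R^2\setminus\overline U$. Put $\ba_*=\ba_1/\nu$, $\lambda_j=\lambda_j^\nu/\nu$ and $\by_j=\by_j^\nu$.

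Let $\zeta_j=\rot\by_j$. Since $\zeta_j\in L^2$ and $(\lambda_j-\Delta)\zeta_j$ is supported in $U$, the function $\zeta_j$ and its derivatives decay exponentially. So does $\by_j-\mathbf h_j=-\lambda_j^{-1}\curl\zeta_j$. Outside $\overline U$ the field $\mathbf h_j$ has zero divergence and zero rotation, so it is harmonic. It is square integrable near infinity and not identically zero there. Hence
\[
\mathbf h_j=\mathbf H_j+O(|x|^{-k_j-1}),\qquad\nabla\mathbf h_j=O(|x|^{-k_j-1}),
\]
with $\mathbf H_j\not\equiv0$ harmonic and homogeneous of some degree $-k_j$. Each $\mathbf H_j$ has finitely many zeros on the unit circle. Choose $\xi$ different from all of them, and put $\mathbf p_j=\mathbf H_j(\xi)$.
\end{proof}

In the next statement it is essential that $\gamma$, $\Lambda$ and $\bc$ do not depend on $\delta$.

\begin{prop}\label{model}
There are $\gamma>0$, $\Lambda\geq1$ and a smooth $\bc:\R\to\R^2$ with
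\[
\vartheta\bc\in\cH(\R^2),\qquad\bc(0)=0,\qquad\bc'(0)=\be,
\]
and with the following property. For each $\delta>0$ there is a real divergence-free $\ba\in G_c(\R^2)$, vanishing on $B_5$, such that for all sufficiently large $R$ the operator $\cL=\p_t+A+Q(\ba,\cdot)$ on $D$ satisfies:

\noindent$(i)$ For each $\bF\in\cH(V')$, the equation $\cL\bw=\bF$ has a unique solution $\bw=\cG\bF$ in $\cH(V)$, and $\|\cG\|\leq\Lambda$.

\noindent$(ii)$ There is a real $\bF_0\in\cH(L^2(D))$, vanishing for $t\leq1$, such that
\[
\|\cG\bF_0-\vartheta\bc\|_{\cH(H^1(B_4))}\leq\delta,\qquad
\|\p^\alpha\rot\bF_0\|_{\cH(L^2(B_4))}\leq\delta\Lambda^{|\alpha|}\alpha!\quad\text{for all }\alpha .
\]
\end{prop}

\begin{proof}
The functions $\bc(t)=\re\sum_jz_je^{\lambda_jt}\mathbf p_j$, with $z_j\in\mathbb C$, form a real vector space of dimension at least three which is invariant under $d/dt$. If $\bc(0)=0$ implied $\bc'(0)=0$ on this space, it would imply that all derivatives vanish at $0$. Then $\bc\mapsto\bc(0)\in\R^2$ would be injective, which is impossible. So there is such a $\bc$ with $\bc(0)=0$ and $\bc'(0)\neq0$. After rotating $\ba_*$ and multiplying the $z_j$ by a constant, we have $\bc'(0)=\be$. Choose $\gamma\in(0,\re\lambda_1)$ so that $(\ba_*,1)$ has no eigenvalue on the line $\re z=\gamma$.

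We claim that there is $\Lambda$ such that, for every translate $\ba$ of $\ba_*$ and all $R$ large enough depending on the translate,
\begin{equation}\label{res}
\|\bw\|_V\leq\Lambda\|z\bw+A\bw+Q(\ba,\bw)\|_{V'},\qquad\bw\in V,\quad\re z=\gamma .
\end{equation}
Suppose not. Translating back, we obtain domains $D_n$ that exhaust $\R^2$, numbers $z_n$ on the line, and fields $\bw_n$ with $\|\bw_n\|_V=1$ such that $z_n\bw_n+A\bw_n+Q(\ba_*,\bw_n)$ tends to zero in norm. Testing with $\overline{\bw_n}$ and using \eqref{V}, we find $c>0$ with
\[
c\leq|z_n|\,\|\bw_n\|^2_{L^2(D_n)}+\|\rot\bw_n\|^2_{L^2(D_n)}\leq o(1)+C\|\bw_n\|_{L^2(U)} .
\]
Thus $\|\bw_n\|_{L^2(U)}$ is bounded below for large $n$, and then $z_n$ is bounded. A subsequence of $(z_n,\bw_n)$ converges, weakly in $H^1_{\rm loc}$ and strongly in $L^2(U)$, to an eigenpair of $(\ba_*,1)$ with eigenvalue on the line. This contradiction proves \eqref{res}. The operator $z+A:V\to V'$ is invertible and $Q(\ba,\cdot)$ is compact, so the operator in \eqref{res} is invertible. The Fourier transform of $e^{-\gamma t}\bw$ in $t$ now gives $(i)$.

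To prove $(ii)$, put $\ba=\ba_*(s\xi+\cdot)$, $\by_j^s=s^{k_j}\by_j(s\xi+\cdot)$ and
\[
\bW=\re\sum_jz_je^{\lambda_jt}\by_j^s,\qquad\bF_0=\vartheta'\bW|_D .
\]
By \eqref{far}, for large $s$ we have $\ba=0$ on $B_5$ and $\|\vartheta(\bW-\bc)\|_{\cH(H^1(B_4))}\leq\delta/2$. The functions $\rot\by_j^s$ solve $\Delta g=\lambda_jg$ in $B_5$ and tend to zero there. The interior analytic estimates for this equation give the bound on $\rot\bF_0$ for large $s$, after an enlargement of $\Lambda$ that depends only on the $\lambda_j$. Fix such an $s$.

By \eqref{eig}, we have $(\lambda_j-\Delta)\by_j^s+Q(\ba,\by_j^s)+\nabla q_j=0$ in $\R^2$. The pressure $q_j$ is obtained from $\ba\otimes\by_j^s$ by Riesz transforms, so it lies in $L^2(\R^2)$. Approximate $\by_j^s$ in $H^1$ by divergence-free fields $\by_j'\in C_c^\infty$, and $q_j$ in $L^2$ by $q_j'\in C_c^\infty$. The residuals $(\lambda_j-\Delta)\by_j'+Q(\ba,\by_j')+\nabla q_j'$ have compact support and are arbitrarily small in $H^{-1}(\R^2)$. For large $R$ their norms in $V'$ are at most $3$ times their norms in $H^{-1}(\R^2)$, as one sees by multiplying test fields by a cutoff with gradient at most $1$. Also $\nabla q_j'=0$ in $V'$. Define $\bW'$ like $\bW$, with $\by_j'$ in place of $\by_j^s$. We can then arrange that, for all large $R$,
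\[
\Lambda\|\cL(\vartheta\bW')-\bF_0\|_{\cH(V')}+\|\vartheta(\bW'-\bW)\|_{\cH(H^1(B_4))}\leq\delta/2 .
\]
Since $\cG\bF_0-\vartheta\bW'=\cG(\bF_0-\cL(\vartheta\bW'))$, this proves $(ii)$.
\end{proof}

\subsection{Perturbation of the Steady State}

Fix $\gamma$, $\Lambda$ and $\bc$. We use two small parameters $0<\delta\leq\delta_1\leq1$. Given $\delta$, take $\ba$, $R$ and $\bF_0$ from Proposition~\ref{model}, with $B_5$ and the support of $\ba$ inside $D$. Then take any $\varepsilon$ with
\begin{equation}\label{eps}
0\leq\varepsilon\leq\delta\,\big(1+\|\cG\bF_0\|_{\cH(V)}\big)^{-2}.
\end{equation}
\emph{In the rest of this section, the constants $C$ and the smallness required of $\delta_1$ do not depend on $\delta$, $R$, $\varepsilon$, $\rho$, $r$ or $\beta$.} We decrease $\rho_*$, depending on $\Lambda$, so that Proposition~\ref{model}$(ii)$ gives $\|\rot\bF_0\|_{m,\rho}\leq C\delta$ for $\rho\leq\rho_*$.

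Our steady state will be $\ba+\curl\beta$, and the second solution will differ from it by $\varepsilon\bw$, where
\begin{equation}\label{w}
\cL\bw+\vartheta Q\big(\curl\beta+\tfrac\varepsilon2\bw,\bw\big)=\bF_0,\qquad\bw\in\cH(V).
\end{equation}
For $t\leq1$ we have $\vartheta=1$ and $\bF_0=0$, so \eqref{w} is then the exact equation for the perturbation. Stream functions on $B_4$ are normalized to have zero mean over $S$. The stream function of $\vartheta\bc$ is $\psi_*=\vartheta(t)(c_1(t)x_2-c_2(t)x_1)$. We call $\beta$ \emph{$\rho$-admissible} if $\rho\leq\rho_*$, $\beta\in C_c^\infty(B_1)$ and $|\beta|_{m,\rho}\leq\delta_1$.

\begin{lemma}\label{nonlin}
Let $\delta_1$ be small. For $\beta\in H_0^m(B_1)$ with $\|\beta\|_{H^m(B_3)}<2\delta_1$, equation \eqref{w} has a unique solution $\bw^\beta$ with $\|\bw^\beta-\cG\bF_0\|_{\cH(V)}\leq1$. It is holomorphic in $\beta$ and real for real $\beta$. If $\beta$ is $\rho$-admissible, then the stream function $\psi^\beta$ of $\bw^\beta$ is smooth and
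\begin{equation}\label{psi}
\|\psi^\beta-\psi_*\|_{\cH(H^m(B_{7/2}))}+\|\psi^\beta-\psi_*\|_{m,\rho}\leq C\big(\delta+|\beta|_{m,\rho}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\vartheta Q(\curl\beta,\bw)\|_{\cH(V')}\leq C\|\beta\|_{H^m}\|\bw\|_{\cH(L^2(B_1))}$, and $\cG\bF_0$ is bounded by $C$ in $\cH(H^1(B_4))$. By \eqref{Q} and \eqref{eps}, the map
\[
\bw\mapsto\cG\bF_0-\cG\big[\vartheta Q(\curl\beta+\tfrac\varepsilon2\bw,\bw)\big]
\]
is therefore a contraction, with constant at most $1/2$, of the closed unit ball centered at $\cG\bF_0$. It is polynomial in $(\beta,\bw)$ and preserves real fields when $\beta$ is real. This proves the first assertions, together with the bound $\|\bw^\beta-\cG\bF_0\|_{\cH(V)}\leq C(\delta+\|\beta\|_{H^m})$.

Now let $\beta$ be admissible, and write $\bw=\bw^\beta$, $\psi=\psi^\beta$, $g=\psi-\psi_*$ and $\eta=\delta+|\beta|_{m,\rho}$. Then $\|g\|_{\cH(H^2(B_4))}\leq C\eta$. Since $\ba=0$ in $B_4$ and $P\psi_*=0$, taking $\rot$ in \eqref{w} gives
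\begin{equation}\label{g}
Pg=-\vartheta\big[\beta+\tfrac\varepsilon2\psi,\psi\big]-\rot\bF_0\quad\text{in }\R\times B_4 .
\end{equation}
The bracket is a combination of second derivatives of $(\curl\beta+\frac\varepsilon2\bw)\otimes\bw$. Recall that $H^1\cdot H^1\subset H^{1/2}$ and that $H^s$ is an algebra for $s>1$. So \eqref{int}, used on shrinking discs, first bounds $g$ in $\cH(H^{5/2})$ and then gains one derivative at each step. Up to order $m$ every bound is $C\eta$, because $\varepsilon\leq\delta$. This estimates the first term of \eqref{psi}. Continuing the process shows that $g$ is smooth.

Let $X(\rho')$ be a truncation of $\|g\|_{m,\rho'}$, for $0\leq\rho'\leq\rho$. Two applications of Lemma~\ref{norms}$(c)$ to \eqref{g}, together with \eqref{br}, give
\[
X(\rho')\leq C_1\eta\,\big(1+X(\rho')\big)^2,\qquad X(0)\leq C_1\eta .
\]
The function $X$ is continuous. If $4C_1\eta<1$, it never takes the value $1$, and hence $X(\rho)\leq4C_1\eta$. This bound does not depend on the truncation.
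\end{proof}

Let $\beta$ be $\rho$-admissible, and put $\psi=\psi^\beta$, $q=\beta+\varepsilon\psi$ and $\mathbf U=\curl\beta+\varepsilon\bw^\beta$. By a Neumann series, the linearized equation
\begin{equation}\label{lin}
\cL\by+\vartheta Q(\mathbf U,\by)=\bF
\end{equation}
has a unique solution $\by=\cG_{\mathbf U}\bF\in\cH(V)$ for each $\bF\in\cH(V')$, and $\|\cG_{\mathbf U}\|\leq2\Lambda$. We denote the stream function of $\by$ on $B_4$ by $\cR\bF$. The function $\varphi=\cR\bF$ satisfies
\begin{equation}\label{phi}
P\varphi+\vartheta[q,\varphi]=-\rot\bF\quad\text{in }\R\times B_4 .
\end{equation}

\begin{lemma}\label{negative}
Let $\delta_1$ be small. If $\bF$ is smooth and supported in $\R\times\overline{B_1}$, then $\cR\bF$ is smooth and
\[
\|\cR\bF\|_{\cH(H^4(S))}+\|\cR\bF\|_{s+3,\rho}\leq C\|\bF\|_{s,\rho},\qquad s=-6,\dots,0 .
\]
\end{lemma}

\begin{proof}
Smoothness follows from \eqref{int} and \eqref{phi}. Let $S'=B_{7/2}\setminus\overline{B_{3/2}}$. For $\mathbf G\in\cH^*(L^2(S'))$ of norm one, let $\bz\in\cH^*(V)$ be its image under the transpose of $\cG_{\mathbf U}$. Then $\|\bz\|_{\cH^*(V)}\leq2\Lambda$, and
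\[
\rot\big(-\bz_t-\Delta\bz-\vartheta(\nabla\bz+\nabla\bz^T)\mathbf U\big)=0\quad\text{in }\R\times B_{3/2}.
\]
By \eqref{psi} and duality, multiplication by $\vartheta\mathbf U$ is bounded on $\cH^*(H^k)$ over discs in $B_{3/2}$, for $0\leq k\leq6$. The adjoint version of \eqref{int}, applied to a stream function of $\bz$, therefore gains one derivative at each step. It gives $\|\bz\|_{\cH^*(H^6(B_{5/4}))}\leq C$. Consequently the solution of \eqref{lin} satisfies
\[
|\langle\by,\mathbf G\rangle|=|\langle\bF,\bz\rangle|\leq C\|\bF\|_{\cH(H^{-6}(B_3))}\leq C\|\bF\|_{s,\rho}.
\]
This bounds $\by$ in $\cH(L^2(S'))$. By the Poincar\'e inequality it bounds $\varphi=\cR\bF$ in $\cH(H^1(S'))$. In $S'$ equation \eqref{phi} is homogeneous, and its bracket is a combination of second derivatives of $\mathbf U\otimes\by$. Repeated use of \eqref{int} now gives the bound in $\cH(H^4(S))$.

Finally, Lemma~\ref{norms}$(c)$, \eqref{br} and \eqref{phi} give, for truncated norms,
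\[
\|\varphi\|_{s+3}\leq C\big(\|\bF\|_s+\|\varphi\|_{\cH(H^4(S))}\big)+C\delta_1\|\varphi\|_{s+3}.
\]
We absorb the last term and remove the truncation.
\end{proof}

Now suppose also that $\beta$ is real, and put
\[
\psi_0=\psi(0),\qquad\psi_1=\p_t\psi(0),\qquad\bb=\curl\psi_1,\qquad\tilde\psi=\psi-\vartheta(|t|)\psi_0 .
\]
By \eqref{psi}, $|\bb-\be|_{3,\rho}\leq C\delta_1$. We fix $\delta_1$ so that the preceding results hold and Lemma~\ref{transport} applies to $\bb$. Differentiating \eqref{w}, we see that the derivative of $\psi^\beta$ in a direction $h\in C_c^\infty(B_1)$ is
\begin{equation}\label{split}
\frac{d}{dz}\psi^{\beta+zh}\Big|_{z=0}=\varphi^h+\hat\varphi^h,
\end{equation}
where
\[
\varphi^h=-\cR\big[\vartheta Q(\curl h,\curl\tilde\psi)\big],\qquad
\hat\varphi^h=-\cR\big[\vartheta(t)\vartheta(|t|)Q(\curl h,\curl\psi_0)\big].
\]
The term $\hat\varphi^h$ will be quadratically small. The next lemma identifies $\varphi^h(0)$, and it is the central point of the proof.

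\begin{lemma}\label{key}
For $\Phi\in X_{r,\rho}$ and $h=\Delta^2\Phi$, define $K\Phi=\varphi^h(0)-\bb\cdot\nabla\Phi$. Then
\[
|K\Phi|_{0,\rho}\leq C|\Phi|_{0,\rho}.
\]
\end{lemma}

\begin{proof}
Assume that $|\Phi|_0=1$, and write $\varphi=\varphi^h$ and $\varphi_j=\p_t^j\varphi(0)$. We have $|\curl h|_{-5}\leq C$ and $\|\tilde\psi\|_m\leq C$, so $\|\vartheta Q(\curl h,\curl\tilde\psi)\|_{-6}\leq C$. Lemma~\ref{negative} gives
\begin{equation}\label{k0}
|\varphi_0|_{-3}+|\varphi_1|_{-3}+|\varphi_2|_{-3}+\|\varphi_0\|_{H^4(S)}\leq C .
\end{equation}
For $|t|<1$, equation \eqref{phi} reads
\[
\Delta^2\varphi=\Delta\varphi_t+[q,\varphi]+[h,\tilde\psi].
\]
We evaluate this identity and its time derivative at $t=0$. Since $\tilde\psi(0)=0$ and $\p_t\tilde\psi(0)=\psi_1$, we obtain, with $q_0=q(0)$,
\begin{align}
\Delta^2\varphi_0&=\Delta\varphi_1+[q_0,\varphi_0],\label{k1}\\
\Delta^2\varphi_1&=\Delta\varphi_2+[q_0,\varphi_1]+\varepsilon[\psi_1,\varphi_0]+[h,\psi_1].\label{k2}
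\end{align}
By \eqref{br} and \eqref{k0}, the right side of \eqref{k1} is bounded in $|\cdot|_{-6}$. Lemma~\ref{norms}$(c)$, used twice, gives $|\varphi_0|_{-2}\leq C$. The right side of \eqref{k1} is then bounded in $|\cdot|_{-5}$, and the same argument gives $|\varphi_0|_{-1}\leq C$.

Apply $\Delta$ to \eqref{k1}, insert \eqref{k2}, and expand $[h,\psi_1]$. The result is
\begin{align*}
\Delta^3(K\Phi)={}&\Delta\varphi_2+[q_0,\varphi_1]+\varepsilon[\psi_1,\varphi_0]+\Delta[q_0,\varphi_0]\\
&+\curl\Delta^2\Phi\cdot\nabla\Delta\psi_1+\big(\bb\cdot\nabla\Delta^3\Phi-\Delta^3(\bb\cdot\nabla\Phi)\big).
\end{align*}
The four terms on the first line are bounded in $|\cdot|_{-6}$ by the estimates just obtained. In the second line the seventh derivatives of $\Phi$ cancel. What remains contains at most six derivatives of $\Phi$ and at most seven of $\psi_1$, so it is also bounded in $|\cdot|_{-6}$. On $S$ we have $K\Phi=\varphi_0$. Three applications of Lemma~\ref{norms}$(c)$, together with \eqref{k0}, complete the proof.
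\end{proof}

\subsection{The Iteration}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
\emph{Step 1: parameters.} Let $C_T$ and $C_K$ be the constants of Lemmas~\ref{transport} and \ref{key}. Fix $r\leq1/10$ with $4C_TC_Kr\leq1/2$. For $n\geq0$ set
\[
r_n=\frac r2\Big(1+\frac1{n+1}\Big),\qquad r_n'=\frac{r_n+r_{n+1}}2,\qquad
\rho_n=\frac{\min\{\rho_*,c_*r/4\}}{(n+1)(n+2)} .
\]
Then $\rho_n\leq c_*(r_n-r_n')=c_*(r_n'-r_{n+1})$. Lemma~\ref{norms}$(e)$ provides cutoffs $\chi_n\in C_c^\infty(B_{r_n})$, equal to $1$ on $B_{r_n'}$, and $\chi_n'\in C_c^\infty(B_{r_n'})$, equal to $1$ on $B_{r_{n+1}}$. Both satisfy the estimate of that lemma with $\rho=\rho_n$. None of these choices depends on $\delta$.

Starting from $\beta_0=0$, we construct real $\beta_n\in C_c^\infty(B_r)$ with
\begin{equation}\label{ind}
|\beta_n|_{m,\rho_n}\leq\delta_1/2 .
\end{equation}
We measure the error by $E_n=|\chi_n\psi^{\beta_n}(0)|_{0,\rho_n}$. Since $\psi_*(0)=0$, estimate \eqref{psi} gives $E_0\leq C\delta$.

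\emph{Step 2: the correction.} Given $\beta_n$, let $\psi_0$, $\bb$, $K$ and $T$ be the objects associated with $\beta=\beta_n$ and $\rho=\rho_n$. By the choice of $r$, the operator $\Phi\mapsto\chi_n'T(\chi_nK\Phi)$ has norm at most $1/2$ on $X_{r,\rho_n}$. Hence the equation
\[
\Phi=-\chi_n'T\big(\chi_n(\psi_0+K\Phi)\big)
\]
has a real solution with $|\Phi|_{0,\rho_n}\leq CE_n$. Put $h_n=\Delta^2\Phi$ and $\beta_{n+1}=\beta_n+h_n$. Both cutoffs equal $1$ on $B_{r_{n+1}}$, so
\begin{equation}\label{cancel}
\psi_0+\varphi^{h_n}(0)=\psi_0+\bb\cdot\nabla\Phi+K\Phi=0\quad\text{in }B_{r_{n+1}} .
\end{equation}
By Lemma~\ref{norms}$(b)$ and $(d)$,
\begin{equation}\label{H}
H_n:=|h_n|_{m,\rho_{n+1}}\leq C(\rho_n-\rho_{n+1})^{-3(m+4)}E_n .
\end{equation}

\emph{Step 3: the new error.} Suppose that $H_n\leq\delta_1/4$. If $H_n=0$, then $E_{n+1}=0$ by \eqref{cancel}, so assume that $H_n>0$. The function $\beta_n+zh_n$ is $\rho_{n+1}$-admissible for complex $z$ with $|z|\leq\delta_1/(2H_n)$, and this radius is at least $2$. On this disc the map
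\[
z\mapsto\chi_{n+1}\psi^{\beta_n+zh_n}(0)
\]
is holomorphic with values in $L^2$. By \eqref{psi} it is bounded by $C$ in $X_{r,\rho_{n+1}}$. Closed balls of $X_{r,\rho_{n+1}}$ are convex and closed in $L^2$, so Cauchy's formula bounds the $k$-th Taylor coefficient in that space by $C(2H_n/\delta_1)^k$. Summing over $k\geq2$ at $z=1$ and using \eqref{split}, we get
\[
\big|\chi_{n+1}\big(\psi^{\beta_{n+1}}(0)-\psi_0-\varphi^{h_n}(0)-\hat\varphi^{h_n}(0)\big)\big|_{0,\rho_{n+1}}\leq CH_n^2 .
\]
The support of $h_n$ lies in $B_{r_n'}$, where $\chi_n=1$. So $\psi_0$ may be replaced by $\chi_n\psi_0$ in the definition of $\hat\varphi^{h_n}$. Lemma~\ref{negative} with $s=-2$ then gives $|\hat\varphi^{h_n}(0)|_{0,\rho_{n+1}}\leq CH_nE_n$. Together with \eqref{cancel}, these bounds yield
\[
E_{n+1}\leq C(H_n^2+H_nE_n).
\]

\emph{Step 4: convergence.} The factor in \eqref{H} grows polynomially in $n$. Thus there is $N_0\geq1$, independent of $n$ and $\delta$, such that
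\[
H_n\leq N_0^{n+1}E_n,\qquad E_{n+1}\leq N_0^{n+1}E_n^2,
\]
the second inequality holding when $H_n\leq\delta_1/4$. The numbers $\tau_n=N_0^{n+2}E_n$ then satisfy $H_n\leq\tau_n$ and $\tau_{n+1}\leq\tau_n^2$. We now fix $\delta$ so small that $\tau_0\leq CN_0^2\delta\leq\delta_1/4$. By induction, $H_n\leq\tau_0^{2^n}\leq\delta_1/4$ and $\sum_{j\leq n}H_j\leq2\tau_0\leq\delta_1/2$. So \eqref{ind} holds at every step.

The series $\beta=\sum_nh_n$ converges in $H^m$, and its sum is supported in $\overline{B_r}$. For $|\alpha|=k$, the definition of $H_n$ gives
\[
\|\p^\alpha h_n\|_{L^\infty}\leq Ce^k\rho_n^{-k}\,k!\,\ell_k\,H_n\leq C_r^{k+1}\,k!\,\ell_k\,(n+2)^{2k}\,2^{-2^n}.
\]
For each $\theta>0$ we have $\ell_k\leq C_\theta^k(k!)^\theta$ and $(n+2)^{2k}\leq(k!)^\theta\exp\big(\theta(n+2)^{2/\theta}\big)$. The series $\sum_n2^{-2^n}\exp\big(\theta(n+2)^{2/\theta}\big)$ converges. Hence $\beta$ is of Gevrey order $1+2\theta$ for every $\theta>0$, that is, $\beta\in G_c(B_1)$.

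Let $\bw=\bw^\beta$. By Lemma~\ref{nonlin}, $\bw^{\beta_n}\to\bw$ in $\cH(V)$. As in the proof of that lemma, $\bw$ is smooth on $B_3$. Since $E_n\to0$, and since $\|\bb-\be\|_{L^\infty}\leq1/2$ at every step, we obtain
\begin{equation}\label{final}
\bw(\cdot,0)=0\quad\text{and}\quad|\bw_t(\cdot,0)-\be|\leq1/2\qquad\text{in }B_{r/2}.
\end{equation}
Moreover $\|\bw(t)\|_V=O(e^{\gamma t})$.

\emph{Step 5: conclusion.} Take $\varepsilon>0$ in \eqref{eps} and set
\[
\bv=\ba+\curl\beta,\qquad\mathbf f=-\Delta\bv+\bv\cdot\nabla\bv,\qquad\bu=\bv+\varepsilon\bw\quad(t\leq1).
\]
Then $\bv,\mathbf f\in G_c(D)$, and $\bv$ is a stationary solution in $D$. By \eqref{w}, $\bu$ is a solution with the same force for $t\leq1$. We continue it for $t\geq1$ by the standard two-dimensional theory; the continuation is bounded in $L^2$. By \eqref{final}, $\bu(0)=\bv$ in $B_{r/2}$, and $\bu_t(0)$ vanishes nowhere in that disc. If we had $\bu(0)=\bv$ in all of $D$, forward uniqueness would give $\bu(t)=\bv$ for $t\geq0$ and hence $\bu_t(0)=0$. Therefore $\bu(0)\not\equiv\bv$.

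The fields $R\bu(Rx,R^2t)$, $R\bv(Rx)$ and $R^3\mathbf f(Rx)$ solve the equations in $\Omega$. The field $\ba$ was chosen before $R$, and $\beta$ is supported in $B_1$. So for large $R$ the rescaled steady state and force are supported in $O$, and $\omega=B_{r/(2R)}\subset O$. This proves $(i)$. The same construction, with the same $R$ and with $\varepsilon=0$, proves $(ii)$.
\end{proof}

\section{Applications}

Throughout this section $\omega$, $\mathbf f$, $\bu$, $\bv$ and $\tilde\bv$ are as in Theorem~\ref{main}, for any of the three boundary conditions.

\subsection{One-time Estimates and Nodal Values}

Theorem~\ref{main} excludes \eqref{LZ} for differences of solutions with a general smooth force. For analytic forces, it excludes every one-time estimate on $\omega$ whose constants depend on the force only through Sobolev norms or non-analytic Gevrey norms.

\begin{corollary}
There are real analytic steady forces $\mathbf f_n$, with $\|\p^\alpha\mathbf f_n\|_{L^\infty}\leq\|\p^\alpha\mathbf f\|_{L^\infty}$ for all $\alpha$, and solutions $\bu_n,\bv_n$ on $[-1,0]$ with force $\mathbf f_n$ and initial data independent of $n$, such that
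\[
\lim_{n\to\infty}\|\bu_n(0)-\bv_n(0)\|_{L^2(\omega)}=0,\qquad\lim_{n\to\infty}\|\bu_n(0)-\bv_n(0)\|_{L^2(\Omega)}>0 .
\]
\end{corollary}

\begin{proof}
Extend $\mathbf f$ by zero, or periodically in the periodic case. Let $\mathbf f_n$ be its convolution with the heat kernel of $\R^2$ at time $1/n$. Take $\bu_n(-1)=\bu(-1)$ and $\bv_n(-1)=\bv$. Since $\mathbf f_n\to\mathbf f$ in $L^2(\Omega)$, continuous dependence on the force gives $\bu_n(0)\to\bu(0)$ and $\bv_n(0)\to\bv$ in $L^2(\Omega)$.
\end{proof}

The next corollary shows that the theorems of \cite{FR,FKR} on almost every set of nodes do not extend to smooth forces, and that the hypothesis of \cite{KR} can fail for the Navier--Stokes equations.

\begin{corollary}
The attractor $\mathcal A_{\mathbf f}$ contains two distinct points whose difference vanishes to infinite order at every point of $\omega$. For each $k\geq1$, the set of $(x^1,\dots,x^k)\in\Omega^k$ for which the map $\bz\mapsto(\bz(x^1),\dots,\bz(x^k))$ is not injective on $\mathcal A_{\mathbf f}$ has nonempty interior.
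\end{corollary}

\begin{proof}
The two points are $\bu(0)$ and $\bv$, and the set in question contains $\omega^k$.
\end{proof}

This concerns values at one instant, and not nodes that are observed for all times. It does not decide whether \emph{some} finite set of nodes always separates the points of the attractor, which is the original question of \cite{FT}.

\subsection{Sums of Eigenfunctions of an Oseen Operator}

For the no-slip Stokes operator, a sum $\bw$ of eigenfunctions with eigenvalues at most $\mu$ satisfies the Lebeau--Robbiano spectral inequality $\|\bw\|_{L^2(\Omega)}\leq Ce^{C\sqrt\mu}\|\bw\|_{L^2(\omega)}$; see \cite{CL}. Consider instead the Oseen operator $\mathcal O=-A-Q(\tilde\bv,\cdot)$, acting in the $L^2$ closure of $V$ with $D=\Omega$. A single eigenfunction of $\mathcal O$ cannot vanish on an open set \cite{FL}. A finite sum can, so $\mathcal O$ satisfies no spectral inequality on $\omega$.

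\begin{corollary}
Some nonzero finite sum of generalized eigenfunctions of $\mathcal O$, all with eigenvalues of positive real part, vanishes on $\omega$.
\end{corollary}

\begin{proof}
Let $\bw$ be as in Theorem~\ref{main}$(ii)$, so that $\|\bw(t)\|_{L^2}\leq Ce^{\mu t}$ for $t\leq0$ and some $\mu>0$. The operator $\mathcal O$ has compact resolvent and generates an analytic semigroup. It therefore has finitely many eigenvalues with positive real part. Their spectral projection $\Pi$ has finite rank, and $\|e^{t\mathcal O}(I-\Pi)\|\leq Ce^{\mu t/2}$ for $t\geq0$. Hence
\[
\|(I-\Pi)\bw(0)\|_{L^2}=\|e^{t\mathcal O}(I-\Pi)\bw(-t)\|_{L^2}\leq Ce^{-\mu t/2}.
\]
Letting $t\to\infty$ shows that $\bw(0)$ lies in the range of $\Pi$.
\end{proof}

\section{Appendix}

We denote the two multi-indices of length one by $1_1$ and $1_2$. The sequence $\ell_k$ satisfies $\ell_j\ell_k\leq\ell_{j+k}$ and $1\leq\ell_{k+1}/\ell_k\leq2(k+1)$. For $\alpha\neq0$, choose $i$ with $\alpha_i\geq|\alpha|/2$ and put $\alpha'=\alpha-1_i$. The map $\alpha\mapsto\alpha'$ is at most two-to-one, and
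\begin{equation}\label{weights}
\binom\alpha\mu\kappa_\alpha\leq\kappa_\mu\kappa_{\alpha-\mu},\qquad|\alpha|\,\kappa_\alpha\leq2\rho\,\kappa_{\alpha'} .
\end{equation}
Below, $k=|\alpha|$.

\begin{proof}[\bf Proof of Lemma~\ref{norms}]
It suffices to prove $(a)$--$(c)$ for truncated norms.

$(a)$ Use the Leibniz rule, the identity $d^k=d^{|\mu|}d^{|\alpha-\mu|}$, the first inequality in \eqref{weights}, and the inclusion $H^l\cdot H^s\subset H^s$. In the time variable, $H^3(\R)$ is an algebra that embeds in $C^2_b(\R)$, and $\vartheta$ and $\vartheta e^{\gamma t}$ are multipliers on it.

$(b)$ For $\alpha\neq0$,
\[
d^k\p^\alpha\nabla g=\nabla(d^k\p^\alpha g)-k\,(\nabla d)\,d^{k-1}\p^{\alpha'}\p_ig .
\]
By \eqref{weights}, $|\nabla g|_{s-1}\leq C|g|_s+C\rho|\nabla g|_{s-1}$. The last term is absorbed when $\rho_*$ is small. The proof for $\|\cdot\|$ is identical.

$(c)$ For $v$ supported in a fixed compact subset of $B_3$ we have $\|v\|_{H^{s+2}}\leq C\|\Delta v\|_{H^s}$. This follows from ellipticity and Rellich's theorem, because a compactly supported harmonic function is zero. The corresponding inequality for $\p_t-\Delta$ in $\cH$ was noted in Section 2. We write the argument for $|\cdot|$ and $\Delta$; the other cases involve the same commutators.

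Let $\chi\in C_c^\infty(B_3)$ equal $1$ near $\overline{B_2}$. Applying the inequality to $\chi g$, and estimating $(1-\chi)g$ directly, bounds the term $\alpha=0$ by $C(\|\Delta g\|_{H^s(B_3)}+\|g\|_{H^{s+2}(S)})$. For $\alpha\neq0$ we apply it to $v=d^k\p^\alpha g$, for which
\begin{align*}
\Delta v={}&d^k\p^\alpha\Delta g+k\,d^{k-1}\big(2\nabla d\cdot\nabla\p^\alpha g+(\Delta d)\,\p^\alpha g\big)\\
&+k(k-1)|\nabla d|^2d^{k-2}\p^\alpha g .
\end{align*}
Use the second inequality in \eqref{weights} once for the middle term and twice for the last. The weighted sum of the $H^s$ norms of these two terms is at most $C\rho(|\nabla^2g|_s+|\nabla g|_s)$. By $(b)$ this is at most $C\rho|g|_{s+2}$, which is absorbed when $\rho_*$ is small.

$(d)$ Since $d=e^{-x_1}$ on the support of $g$,
\[
\|d^k\p^\alpha g\|_{H^l}\leq C(k+1)^l\sum_{|\mu|\leq l}\|d^{k+|\mu|}\p^{\alpha+\mu}g\|_{L^2}.
\]
Also $\kappa_\alpha(\rho')\leq C\rho^{-l}(k+1)^{2l}(\rho'/\rho)^k\,\kappa_{\alpha+\mu}(\rho)$. The claim follows because $(k+1)^{3l}(\rho'/\rho)^k\leq C\rho^{3l}(\rho-\rho')^{-3l}$.

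$(e)$ The series $\sum_{k\geq1}1/(k\log^2(k+2))$ converges. The construction by infinite convolution in \cite[Theorem 1.3.5]{Ho}, followed by a tensor product and a dilation, therefore gives $\phi\in C_c^\infty(B_1)$ with $\phi\geq0$, $\int\phi=1$ and $\|\p^\alpha\phi\|_{L^1}\leq C_0^k\alpha!\,\ell_k$. In particular $\phi\in G_c(B_1)$. Let $\eta=(r_2-r_1)/3$, and let $\chi$ be the convolution of $\eta^{-2}\phi(\cdot/\eta)$ with the characteristic function of $B_{(r_1+r_2)/2}$. Then
\[
\sum_\alpha\kappa_\alpha\|d^k\p^\alpha\chi\|_{L^\infty}\leq\sum_\alpha(eC_0\rho/\eta)^{|\alpha|}\leq2
\]
if $c_*$ is small. The Leibniz rule and \eqref{weights} complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{transport}]
For small $\delta_0$, the Sobolev embedding gives $\|\bb-\be\|_{L^\infty}\leq1/2$. Hence $b_1\geq1/2$ and $|b_2|\leq b_1$. We may assume that $g$ is real. On the rectangle $\Sigma=[-2r,r]\times[-5r,5r]\subset B_1$, solve $\bb\cdot\nabla\Theta=g$ by characteristics, with $\Theta=0$ for $x_1\leq-r$. The characteristics have slope at most $1$, so $\Theta$ is smooth and vanishes for $|x_2|\geq3r$. Define $Tg=\Theta|_{B_r}$.

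Put $\Theta_\alpha=e^{-x_1/r}d^k\p^\alpha\Theta$. Since $d=e^{-x_1}$ on $\Sigma$,
\[
\bb\cdot\nabla\Theta_\alpha+\Big(k+\frac1r\Big)b_1\Theta_\alpha
=e^{-x_1/r}d^k\Big(\p^\alpha g-\sum_{0\neq\mu\leq\alpha}\binom\alpha\mu\p^\mu\bb\cdot\nabla\p^{\alpha-\mu}\Theta\Big).
\]
Multiply by $\Theta_\alpha$ and integrate over $\Sigma$. As $\nabla\cdot\bb=0$, the first term contributes only a nonnegative boundary integral at $x_1=r$. Therefore
\begin{align*}
\frac12\Big(k+\frac1r\Big)\|\Theta_\alpha\|_{L^2(\Sigma)}\leq{}&e\,\|d^k\p^\alpha g\|_{L^2}\\
&+\sum_{i=1}^2\sum_{0\neq\mu\leq\alpha}\binom\alpha\mu\|d^{|\mu|-1}\p^\mu b_i\|_{L^\infty}\|\Theta_{\alpha-\mu+1_i}\|_{L^2(\Sigma)} .
\end{align*}
With $\nu=\alpha-\mu+1_i$ we have $|\nu|\leq k$ and
\[
\binom\alpha\mu\kappa_\alpha=\nu_i\,\kappa_\nu\,\frac{\rho^{|\mu|-1}\ell_{|\nu|}}{\mu!\,\ell_k}\leq|\nu|\,\kappa_\nu\,\kappa_{\mu'} .
\]
Moreover, by the Sobolev embedding and Lemma~\ref{norms}$(b)$,
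\[
\sum_{\mu\neq0}\kappa_{\mu'}\|d^{|\mu|-1}\p^\mu\bb\|_{L^\infty}\leq C|\nabla\bb|_{2,\rho}\leq C\delta_0 .
\]
Multiplying by $\kappa_\alpha$ and summing over $|\alpha|\leq J$, we obtain
\[
\frac12\sum_{|\alpha|\leq J}\Big(|\alpha|+\frac1r\Big)\kappa_\alpha\|\Theta_\alpha\|_{L^2(\Sigma)}
\leq C|g|_{0,\rho}+C\delta_0\sum_{|\nu|\leq J}|\nu|\,\kappa_\nu\|\Theta_\nu\|_{L^2(\Sigma)} .
\]
If $C\delta_0\leq1/2$, the last sum is absorbed by the left side. Let $J\to\infty$. Since $e^{-x_1/r}\geq e^{-1}$ on $B_r$, the lemma follows.
\end{proof}

\end{document}
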